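\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\fb}{\bar{f}}
\newcommand{\ii}{\mathrm{i}}

\title{Averages of Laplace Kernel Interpolants Can Be Consistent\\ from Dimension Two and Minimax Optimal from Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed dimension, no rule for selecting the bandwidth makes Laplace kernel interpolation of noisy data consistent. We ask what happens if one averages over bandwidths instead. With scalar bandwidths every average is inconsistent, even if the weights depend on the data. With matrix bandwidths the answer changes. Stretch one uniformly random direction, compute the minimum-norm interpolant, and average over the direction. The result fits the data exactly, and each interpolant in the average is inconsistent. Yet the average attains the minimax rate over Sobolev classes in every dimension $d\ge3$, and does so up to logarithms for $d=2$. For $d=1$ no average is consistent.
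\end{abstract}

\section{Introduction}

If every member of a family of interpolants overfits, must their averages overfit too? We study this question for the Laplace kernel. Given data $(X_1,Y_1),\dots,(X_n,Y_n)\in\R^d\times\R$ and an invertible $d\times d$ matrix $M$, let $\fh_M$ be the interpolant of least norm in the Reproducing Kernel Hilbert Space (RKHS) of
\begin{equation}
K_M(x,x')=e^{-\|M(x-x')\|}.
\end{equation}
For scalar bandwidths $M=cI$ and fixed odd $d$, \citet{RZ} proved that the error of $\fh_M$ stays bounded away from zero, simultaneously for all $c>0$. This rules out every method of \emph{selecting} $c$. The usual alternative to selecting a tuning parameter is to \emph{average} over it, which here means using
\begin{equation}\label{eq:avg}
\int \fh_M\,\pi(dM)
\end{equation}
for a probability measure $\pi$. In contrast to bagging, each member sees the whole sample, so \eqref{eq:avg} still fits the data exactly.

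The lower bound of Rakhlin and Zhai has been carried over to other kernels \citep{Buchholz,BBP} and to functions whose Sobolev norm is within a constant factor of the minimum \citep{Haas,Karhadkar}. The latter results apply to averages over a range of comparable bandwidths, and they suggest that averaging does not help. The known interpolants with optimal or nearly optimal rates in fixed dimension are built with spikes. They use singular smoothing kernels \citep{BRT,CST}, following \citet{DGK}, or the sum of a smooth kernel and a narrow one that imitates a ridge penalty \citep{Haas}. The last construction averages kernels, which is a different operation from averaging their interpolants.

The idea that averaging alone can confine the influence of noisy labels is due to \citet{Wyner}, who proposed it as an explanation for random forests. Rigorous support has been limited. \citet{WS} represent a singular kernel on the sphere as a weighted ensemble of random partitions and prove consistency. \citet{ABS} show that interpolating median forests are consistent at a logarithmic rate, and fully grown non-adaptive forests cannot beat $(\log n)^{-(d-1)}$ \citep{LJ}. Random rotations have been used to diversify ensembles in practice \citep{BF}. We know of no earlier minimax result for an average of inconsistent interpolants that are each fitted to the whole sample.

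We consider the simplest anisotropic bandwidths. For a unit vector $u$ and a real number $k\ge1$, put
\begin{equation}\label{eq:est}
M_u=I+(k-1)uu^\top,\qquad \fb_k=\E_u\,\fh_{M_u},
\end{equation}
where $u$ is uniform on the sphere. Each member is the ordinary Laplace interpolant, computed after one direction has been stretched by the factor $k$.

Informally, our main result is that $k$ acts like the number of neighbors in a nearest-neighbor rule. If $d\ge3$ and the regression function $f_0$ has $\beta\le(d+1)/2$ derivatives in $L^2$, then
\[
\E\big(\fb_k(X)-f_0(X)\big)^2\lesssim \frac1k+\Big(\frac kn\Big)^{2\beta/d}.
\]
The best $k$ gives the minimax rate $n^{-2\beta/(2\beta+d)}$. We also show that anisotropy is indispensable: \emph{no average over matrices of bounded condition number is consistent}.

\section{Main Theorems}

Let $\Omega$ be the closed unit ball of $\R^d$, and let $\mathcal P$ be a distribution on $\Omega$ whose density satisfies $0<c_\rho\le\rho\le C_\rho$. We observe
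\begin{equation}
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where the pairs $(X_i,\xi_i)$ are i.i.d., $X_i\sim\mathcal P$, $\E[\xi_i|X_i]=0$ and $\E[\xi_i^2|X_i]\le\sigma^2$. The loss is $L(f)=\E_{X\sim\mathcal P}(f(X)-f_0(X))^2$. We normalize the Fourier transform by $f(z)=\int e^{\ii p\cdot z}\cF f(p)\,dp$. We write $\|f_0\|_{H^\beta}^2$ for the infimum of $\int(1+\|p\|^2)^\beta|\cF f|^2dp$ over all extensions $f$ of $f_0$ to $\R^d$. Finally, set
\begin{equation}
s=\frac{d+1}2,\qquad h=\Big(\frac kn\Big)^{1/d},\qquad
\Lambda_n=\begin{cases}1,&d\ge3,\\ \log n,&d=2.\end{cases}
\end{equation}

\begin{thm}\label{thm:upper}
Let $d\ge3$ and $0<\beta\le(d+1)/2$, or let $d=2$ and $0<\beta\le1$. There are $C$ and $n_0$, depending only on $d,c_\rho,C_\rho$, such that the following holds for $n\ge n_0$ and $1\le k\le n^{2/3}$.
\begin{enumerate}[(a)]
\item The interpolant $\fb_k$ satisfies
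\[
\E L(\fb_k)\le C\left(\frac{\sigma^2\Lambda_n^7}{k}+\big(\sigma^2+\|f_0\|_{H^\beta}^2\big)\Big(\frac kn\Big)^{2\beta/d}\right).
\]
\item Let $k=n^{2\beta/(2\beta+d)}$. Let $\fb_{k,m}$ be the average of $\fh_{M_u}$ over $m\ge k$ i.i.d.\ uniform directions, drawn independently of the data. Then
\[
\E L(\fb_{k,m})\le C\big(\sigma^2+\|f_0\|_{H^\beta}^2\big)\,\Lambda_n^7\,n^{-\frac{2\beta}{2\beta+d}}.
\]
\item If $\E[\xi_i^2|X_i]=\sigma^2$, then $\E L(\fh_{M_u})\ge\sigma^2/C$ for every unit vector $u$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:lower}
Let $d\ge1$ and $\gamma\ge1$. Suppose that $f_0$ is smooth and not identically zero, and that the $\xi_i$ are uniform signs independent of the $X_i$. There is $\varepsilon_0=\varepsilon_0(d,\rho,f_0,\gamma)>0$ such that, with probability $1-O(n^{-1/2})$,
\[
L\Big(\int\fh_M\,\pi(dM)\Big)\ge\varepsilon_0
\]
simultaneously for all probability measures $\pi$ on $\{M:\|M\|\,\|M^{-1}\|\le\gamma\}$.
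\end{thm}

\begin{remark}
The rate $n^{-2\beta/(2\beta+d)}$ is the classical minimax rate for smoothness $\beta$ \citep{Stone}. The proof of Theorem~\ref{thm:upper} also gives $\E L(\fb_k)\to0$ for every $f_0\in L^2(\Omega)$, provided that $k/\Lambda_n^7\to\infty$ and $k\le n^{2/3}$. For $d=1$, Theorem~\ref{thm:lower} covers all $M$. Hence a consistent average exists if and only if $d\ge2$. For $d\ge3$ the condition number must be unbounded, and arbitrarily slow growth suffices. We have not optimized the power of the logarithm for $d=2$, and we do not prove that a logarithm is necessary there.
\end{remark}

A heuristic explains the role of the dimension. The stretched sample fills an ellipsoid of volume of order $k$, so its typical spacing is $h$. Suppose that $Y_i$ influenced $\fh_{M_u}$ only within stretched distance $h$ of $X_i$. In the original coordinates this region is a disc of radius $h$ and thickness $h/k$. A point at distance $r\le h$ from $X_i$ lies in the disc for a fraction of order $\min(1,h/(kr))$ of the directions. The variance of the average would then be of order
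\[
n\int_0^h\min\Big(1,\frac h{kr}\Big)^2r^{d-1}dr,
\]
which is $1/k$ for $d\ge3$ and $(\log k)/k$ for $d=2$. In effect, averaging creates the singular kernel $1/r$.

The true weights are signed and nonlocal. The classical estimates of their decay \citep[e.g.,][]{HNW} require quasi-uniform points, whereas a random sample has close pairs and holes. Our main tool is an averaged decay estimate that holds for arbitrary points (Lemma~\ref{lem:loc}).

\section{Proof}
\subsection{Outline}

\begin{enumerate}[(i)]
\item A trace argument shows that the interpolation weights have mean squared range $O(\Lambda_nh^2)$ in the stretched metric. It does not use locality of the RKHS norm, so the parity of $d$ plays no role.
\item For the variance, we split the weights into dyadic shells. A given pair of points is within stretched distance $\ell h$ for few directions $u$, and (i) makes the sum over shells small.
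\item For the bias, a leave-one-out bound suffices unless the test point falls in a large hole of the sample. We treat holes by leaving out two points.
\item For the lower bound, we separate small from large bandwidths, as Rakhlin and Zhai do. In an average the two parts could cancel. We exclude this by bounding both with the same power of the threshold and choosing the threshold by the pigeonhole principle.
\end{enumerate}

Write $\fh_{M_u}=\sum_iY_iw_i^u$, where the functions $w_i^u$ do not depend on the labels, and let $e_u=f_0-\sum_if_0(X_i)w_i^u$. Let $X\sim\mathcal P$ be an independent test point. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d,c_\rho,C_\rho$. The next two propositions assume $d\ge2$, $n\ge n_0$ and $1\le k\le n^{2/3}$.

\begin{prop}[Variance]\label{prop:var}
We have
\[
V:=\E\sum_{i=1}^n\big(\E_uw_i^u(X)\big)^2\lesssim\frac{\Lambda_n^7}k+h^{2d-2}.
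\]
For each fixed $u$, $\E\sum_iw_i^u(X)^2\asymp1$.
\end{prop}

\begin{prop}[Bias]\label{prop:bias}
Extend $f_0$ in any way to a function in $L^2(\R^d)$. Then
\[
\E\big(\E_ue_u(X)\big)^2\lesssim\cE(h):=\int\min\big\{1,h^2(1+\|p\|^2)\big\}^{s}\,|\cF f_0(p)|^2dp.
\]
For each fixed $u$, $\E e_u(X)^2\lesssim\cE(h)/h$. If $hk\le1$, then also $\E e_u(X)^2\lesssim\cE(h)$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Integrating out the noise gives $\E L(\fb_k)\le\sigma^2V+\E(\E_ue_u(X))^2$. Since $\beta\le s$, the best extension has $\cE(h)\le h^{2\beta}\|f_0\|_{H^\beta}^2$. Since $\beta\le d-1$, we have $h^{2d-2}\le h^{2\beta}$. This proves (a). For general $f_0\in L^2$, dominated convergence gives $\cE(h)\to0$, which proves the claim in the remark. Part (c) follows from $\E L(\fh_{M_u})\ge\sigma^2\E\sum_iw_i^u(X)^2$.

For (b), conditioning on the data gives
\[
\E L(\fb_{k,m})\le\E L(\fb_k)+\frac1m\sup_u\E L(\fh_{M_u}).
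\]
Here $k=h^{-2\beta}$. If $\beta\le1/2$ then $hk\le1$, and otherwise $\cE(h)/h\le\|f_0\|^2_{H^\beta}$. In both cases the propositions give $\E L(\fh_{M_u})\lesssim\sigma^2+\|f_0\|_{H^\beta}^2$.
\end{proof}

\subsection{Notation}

The function $\kappa(z)=e^{-\|z\|}$ has Fourier transform $\lambda(p)=c_d(1+\|p\|^2)^{-s}$ \citep[Ch.~I]{SW}. Its RKHS $\cH$ has norm $\|f\|_\cH^2=\int|\cF f|^2/\lambda$. With $\kappa_y=\kappa(\cdot-y)$,
\begin{equation}\label{eq:holder}
\|\kappa_z-\kappa_y\|_\cH^2=2\big(1-e^{-\|z-y\|}\big)\le2\min(1,\|z-y\|).
\end{equation}
We have $\fh_M=F\circ M$, where $F$ is the minimum-norm interpolant in $\cH$ at the nodes $MX_i$. A change of variables gives
\begin{equation}\label{eq:scale}
\|f\circ M^{-1}\|_\cH^2=|\det M|\int\frac{|\cF f(p)|^2}{\lambda(M^{-\top}p)}\,dp,
\qquad\text{so}\qquad\|f\circ M_u^{-1}\|_\cH^2\le k\|f\|_\cH^2 .
\end{equation}

For distinct nodes $z_1,\dots,z_N$ with $N\ge2$, let $K=(\kappa(z_i-z_j))_{ij}$ and $Q=K^{-1}$. The cardinal function $\phi_i=\sum_jQ_{ij}\kappa_{z_j}$ equals $1$ at $z_i$ and $0$ at the other nodes. Define
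\begin{equation}
r_i=\min\Big(1,\min_{j\ne i}\|z_i-z_j\|\Big),\qquad G_{ij}=r_ir_jQ_{ij}^2,\qquad g_i(z)=(z-z_i)\phi_i(z).
\end{equation}
For a vector-valued function such as $g_i$, the squared $\cH$-norm is summed over coordinates. We measure the squared range of $\phi_i$ by
\begin{equation}
b_i=r_i\|g_i\|_\cH^2+\sum_jG_{ij}\|z_i-z_j\|^2 .
\end{equation}

Let $X_{n+1}=X$, and let $X_{n+2}$ be one more independent copy. When $u$ is fixed, the nodes are $Z_i=M_uX_i$ for $i\le N$, where $N\in\{n,n+1,n+2\}$. We put $Z=Z_{n+1}$. The law $\mu$ of $Z$ satisfies
\begin{equation}\label{eq:mu}
n\,\mu(dz)\asymp h^{-d}\,dz\quad\text{on }M_u\Omega .
\end{equation}
The component of $z$ orthogonal to $u$ is $z_\perp$. Near its two ends the ellipsoid $M_u\Omega$ can be thinner than $h$. To keep track of this, define the caps and a weight by
\begin{equation}
T_u=\{x\in\Omega:|\langle x,u\rangle|>1-h^2\},\qquad
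\omega_u(x)=\min\Big\{1,\frac{1-|\langle x,u\rangle|+h/k}{h^2}\Big\}^{\frac{d-1}2}.
\end{equation}
Then $\omega_u=1$ outside $T_u$, and $\omega_u=1$ on all of $\Omega$ if $hk\le1$. Note that $k/h\le n$ and $h\le n^{-1/(3d)}$. Taking $n_0$ large therefore makes $h\log n$ as small as we need.

\subsection{Variance: Control of the Overlap between Directions}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Fix $u$ and take $N=n+1$. Block inversion gives the leave-one-out formula $w_i^u(X)=-Q_{i,n+1}/Q_{n+1,n+1}$ \citep[cf.][]{Rippa}. By Lemma~\ref{lem:diag}, $Q_{jj}\ge1/(2r_j)$. Exchangeability then gives, for any function $H\ge0$,
\begin{equation}\label{eq:loo}
\E\sum_{i=1}^nw_i^u(X)^2H(X_i,X)\le\frac4{n+1}\,\E\sum_{i\ne j}G_{ij}\,\frac h{r_i}\,\frac{r_j}h\,H(X_i,X_j).
\end{equation}
Fix the conjugate exponents $\alpha=\frac{2d+1}{2d-2}<\frac{d+1}{d-1}$ and $\alpha'=\frac{2d+1}3<d$. Lemma~\ref{lem:sep}(a) gives $\E[(h/r_i)^{\alpha'}|Z_i]\lesssim1$. By Lemma~\ref{lem:diag}, the symmetric matrix $G$ has bounded row sums. So for any random variables $S_j\ge0$, H\"older's inequality yields
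\begin{equation}\label{eq:hold}
\frac1{n+1}\,\E\sum_{i\ne j}G_{ij}\frac h{r_i}S_j\lesssim\max_j\,(\E S_j^\alpha)^{1/\alpha}.
\end{equation}

Lemma~\ref{lem:sep}(b) gives $\E[(r_j/h)^\alpha|X_j]\lesssim\omega_u(X_j)^{-\alpha}$. Take first $S_j=r_j/h$ and then $S_j=(r_j/h)\ind\{X_j\in T_u\}$. By Lemma~\ref{lem:caps},
\begin{equation}\label{eq:crude}
\E\sum_iw_i^u(X)^2\lesssim1,\qquad
\E\sum_iw_i^u(X)^2\ind\{X\in T_u\}\lesssim h^{(d+1)/\alpha}\le h^{d-1}.
\end{equation}

For the matching lower bound take $N=n$, so that $w_1^u(X)=\phi_1(Z)$. By \eqref{eq:holder} and Lemma~\ref{lem:diag}, $(\phi_1(z)-1)^2\lesssim\|z-Z_1\|/r_1$. By Lemma~\ref{lem:sep}(a), with probability bounded below we have both $\|X_1\|\le1/2$ and $r_1\gtrsim h$. On this event $\phi_1\ge1/2$ on a ball of radius $\gtrsim h$ inside $M_u\Omega$. Hence $n\E w_1^u(X)^2\gtrsim1$ by \eqref{eq:mu}.

We now bound $V$. Let $\cA_1=\{\|z\|\le h\}$, and let $\cA_\ell=\{\ell h/2<\|z\|\le\ell h\}$ for $\ell=2,4,8,\dots$. Put
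\[
J_i^{u,\ell}=\ind\{X\notin T_u,\ M_u(X-X_i)\in\cA_\ell\},\qquad
V_\ell=\E\sum_i\big(\E_u[w_i^u(X)J_i^{u,\ell}]\big)^2 .
\]
Only $\ell\le4k/h\le4n$ can occur. Define $V_{\rm cap}$ in the same way, with the indicator $\ind\{X\in T_u\}$. The triangle inequality gives
\begin{equation}\label{eq:tri}
\sqrt V\le\sqrt{V_{\rm cap}}+\sum_\ell\sqrt{V_\ell}.
\end{equation}
By Lemma~\ref{lem:caps}, $\Prob_u(x\in T_u)\lesssim h^{d-1}$. Cauchy--Schwarz in $u$ and \eqref{eq:crude} therefore give $V_{\rm cap}\lesssim h^{2d-2}$.

For any $v\neq0$ we have $\|M_uv\|\ge k|\langle u,v\rangle|$. Since $d\ge2$, we also have $\Prob_u(|\langle u,v\rangle|\le\varepsilon\|v\|)\lesssim\varepsilon$. Thus
\[
\E_uJ_i^{u,\ell}\lesssim\min\Big(1,\frac{\ell h}{k\|X-X_i\|}\Big)\le\frac\ell k\min\Big(k,\frac h{\|X-X_i\|}\Big).
\]
Moreover, $\|X-X_i\|\ge\|(Z-Z_i)_\perp\|$ for every $u$. The last minimum is therefore at most $1+\theta(Z-Z_i)$, where
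\[
\theta(z)=\min\big(k,h/\|z_\perp\|\big)\,\ind\{\|z_\perp\|\le h\}.
\]
By Cauchy--Schwarz in $u$,
\begin{equation}\label{eq:Vl}
V_\ell\lesssim\frac\ell k\sup_u\,(U_\ell+U_\ell'),
\end{equation}
where
\[
U_\ell=\E\sum_iw_i^u(X)^2J_i^{u,\ell},\qquad U'_\ell=\E\sum_iw_i^u(X)^2J_i^{u,\ell}\,\theta(Z-Z_i).
\]

Fix $u$ and $\ell$, and let $t=C_0\log(2\ell)$. By Lemma~\ref{lem:sep}(b), we can choose $C_0\ge2$ so that the truncated distance $D$ in that lemma satisfies
\begin{equation}\label{eq:hole}
\big(\E[(D/h)^\alpha\ind\{D>th\}]\big)^{1/\alpha}\lesssim\ell^{-3}\qquad\text{whenever }x\notin T_u.
\end{equation}
For $n\ge n_0$ we have $th<1$. Three estimates complete the proof.

\paragraph{Estimate A: weight at distance $\ell h$.}
Let $N\in\{n,n+1\}$ and $W_i=\min(1,b_i/(\ell h)^2)$. Lemma~\ref{lem:loc} and exchangeability give $\E W_i\lesssim\Lambda_n/\ell^2$. By Lemma~\ref{lem:sep}(a), for every $y\ge1$,
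\[
\E[(h/r_i)W_i]\le y\,\E W_i+\E(h/r_i-y)_+\lesssim y\,\E W_i+y^{1-d}.
\]
The choice $y=(\E W_i)^{-1/d}$ gives
\begin{equation}\label{eq:theta}
\E[(h/r_i)W_i]\lesssim\Theta_\ell:=(\Lambda_n/\ell^2)^{1-1/d}.
\end{equation}

\paragraph{Estimate B: the term $U_\ell$.}
For $\ell\ge2$, the definition of $b_i$ and the bound on the row sums of $G$ give
\[
\sum_jG_{ij}\ind\{Z_j-Z_i\in\cA_\ell\}\lesssim W_i .
\]
In \eqref{eq:loo}, the pairs with $r_j\le th$ therefore contribute $\lesssim t\Theta_\ell$. The other pairs contribute $\lesssim\ell^{-3}$, by \eqref{eq:hold} and \eqref{eq:hole} with $S_j=(r_j/h)\ind\{r_j>th,\ X_j\notin T_u\}$. Hence $U_\ell\lesssim t\Theta_\ell$. For $\ell=1$ the same bound follows from \eqref{eq:crude}.

\paragraph{Estimate C: the term $U_\ell'$.}
Take $N=n$. By symmetry $U'_\ell=\E\int\phi_1^2\,d\nu$, where
\[
\nu(dz)=n\,\theta(z-Z_1)\,\ind\{z-Z_1\in\cA_\ell,\ z\notin M_uT_u\}\,\mu(dz).
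\]
This measure depends on the sample only through $Z_1$. The integral of $\theta$ over $u^\perp$ is $\lesssim h^{d-1}$ for $d\ge3$, and it equals $2h(1+\log k)$ for $d=2$. So by \eqref{eq:mu} every ball of radius $r$ has $\nu$-measure $\lesssim\Lambda_nr/h$. In particular the total mass is $\lesssim\Lambda_n\ell$.

Let $D(z)=\min(1,\min_{2\le j\le n}\|z-Z_j\|)$. By \eqref{eq:holder} and Lemma~\ref{lem:diag}, $\phi_1(z)^2\lesssim D(z)/r_1$. H\"older's inequality conditionally on $Z_1$, together with \eqref{eq:hole}, gives
\[
\E\int_{\{D>th\}}\phi_1^2\,d\nu\lesssim\Lambda_n\ell^{-2}.
\]
Each point of $\{D\le th\}$ lies within $th$ of one of $Z_2,\dots,Z_n$, where both $\phi_1$ and $g_1$ vanish. For $\ell\ge2$ we also have $\phi_1(z)^2\le4\|g_1(z)\|^2/(\ell h)^2$ on the support of $\nu$. Apply Lemma~\ref{lem:tube}, with $\delta=th$ and $\Delta=2\ell h$, to $\phi_1$ and to the coordinates of $g_1$:
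\[
\int_{\{D\le th\}}\phi_1^2\,d\nu\lesssim\Lambda_nt^3h\,\min\Big(\|\phi_1\|_\cH^2,\frac{\|g_1\|_\cH^2}{(\ell h)^2}\Big)\lesssim\Lambda_nt^3\,\frac h{r_1}W_1 .
\]
For $\ell=1$ the same holds with $W_1$ replaced by $1$. By \eqref{eq:theta}, $U'_\ell\lesssim\Lambda_nt^3\Theta_\ell$ for all $\ell$.

\medskip
Substituting into \eqref{eq:Vl},
\[
V_\ell\lesssim k^{-1}\Lambda_n^{2-1/d}\,\ell^{-1+2/d}\log^3(2\ell).
\]
For $d\ge3$ the square roots are summable over dyadic $\ell$, so $(\sum_\ell\sqrt{V_\ell})^2\lesssim1/k$. For $d=2$ there are $O(\log n)$ shells, each with $V_\ell\lesssim(\log n)^{9/2}/k$, so $(\sum_\ell\sqrt{V_\ell})^2\lesssim(\log n)^{13/2}/k$. The proposition follows from \eqref{eq:tri}.
\end{proof}

\subsection{Bias: Control of Holes in the Sample}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
By Cauchy--Schwarz and Lemma~\ref{lem:caps},
\[
(\E_ue_u(x))^2\le\E_u[\omega_u(x)^{-1}]\;\E_u[\omega_u(x)e_u(x)^2]\lesssim\E_u[\omega_u(x)e_u(x)^2].
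\]
All three claims thus follow once we show, for fixed $u$, that
\begin{equation}\label{eq:goal}
\E[\omega_u(X)e_u(X)^2]\lesssim\cE(h),\qquad\E e_u(X)^2\lesssim\cE(h)/h.
\end{equation}

Let $F_N=\sum_{j\le N}a_j\kappa_{Z_j}$ be the minimum-norm interpolant of the noiseless data $(Z_j,f_0(X_j))_{j\le N}$. The coefficients $a_j$ and the radii $r_j$ depend on $N$. Write $f_0=f_1+f_2$, where $f_1$ retains the frequencies $\|p\|\le1/h$. By \eqref{eq:scale}, the interpolant of the values $f_1(X_j)$ has squared norm at most $k\|f_1\|_\cH^2$. By Lemma~\ref{lem:diag}, that of the values $f_2(X_j)$ has squared norm $\lesssim\sum_jf_2(X_j)^2/r_j$. We have $\E[1/r_j|X_j]\lesssim1/h$ and $hk/n=h^{2s}$. Using Lemma~\ref{lem:diag} once more,
\begin{equation}\label{eq:coef}
\frac hn\,\E\sum_{j\le N}r_ja_j^2\lesssim\frac hn\,\E\|F_N\|_\cH^2\lesssim h^{2s}\|f_1\|_\cH^2+\|f_2\|_{L^2}^2\lesssim\cE(h).
\end{equation}

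Let $\Pi$ be the orthogonal projection in $\cH$ onto the functions that vanish at $Z_1,\dots,Z_n$. Let $D(z)=\min(1,\min_{j\le n}\|z-Z_j\|)$ and $D=D(Z)$. By \eqref{eq:holder}, $\|\Pi\kappa_z\|_\cH^2\le2D(z)$. For $N>n$ we have $F_N-F_n=\Pi F_N=\sum_{j>n}a_j\Pi\kappa_{Z_j}$. Evaluating at $Z$ gives
\begin{equation}\label{eq:res}
|e_u(X)|=\Big|\sum_{n<j\le N}a_j\langle\Pi\kappa_{Z_j},\Pi\kappa_Z\rangle_\cH\Big|\le2\sum_{n<j\le N}|a_j|\sqrt{D(Z_j)\,D}.
\end{equation}

First take $N=n+1$. Then $r_{n+1}=D$, and \eqref{eq:res} reads $e_u(X)^2\le4D\,r_{n+1}a_{n+1}^2$. Exchangeability and \eqref{eq:coef} give $\E[e_u(X)^2\ind\{D\le h\}]\lesssim\cE(h)$. Since $D\le1$, they also give the second bound in \eqref{eq:goal}.

Next take $N=n+2$ and consider the event
\[
\mathcal B=\{D>h,\ D/4\le\|Z_{n+2}-Z\|<D/2\}.
\]
On $\mathcal B$ the points $Z_{n+1}$ and $Z_{n+2}$ are each other's nearest neighbors, $r_{n+1}=r_{n+2}\ge D/4$, and $D(Z_{n+2})\le3D/2$. Hence \eqref{eq:res} gives
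\[
e_u(X)^2/D\lesssim r_{n+1}a_{n+1}^2+r_{n+2}a_{n+2}^2\qquad\text{on }\mathcal B.
\]
On $\{D>h\}$, Lemma~\ref{lem:sep}(b) gives $\Prob(\mathcal B\,|\,Z_1,\dots,Z_{n+1})\gtrsim\omega_u(X)D/(nh)$. Since $e_u(X)$ and $D$ do not depend on $Z_{n+2}$,
\begin{align*}
\E[\omega_u(X)e_u(X)^2\ind\{D>h\}]
&\lesssim nh\,\E\big[e_u(X)^2D^{-1}\ind_{\mathcal B}\big]\\
&\lesssim nh\,\E\big[r_{n+1}a_{n+1}^2\ind\{Z_{n+2}\text{ is the nearest neighbor of }Z_{n+1}\}\big]\\
&=\frac{nh}{(n+1)(n+2)}\,\E\sum_{j\le n+2}r_ja_j^2 .
\end{align*}
The equality uses exchangeability and the almost sure uniqueness of nearest neighbors. By \eqref{eq:coef} the last expression is $\lesssim\cE(h)$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Lower Bound: Control of Cancellation between Bandwidths}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof constants may also depend on $f_0$ and $\gamma$. We may assume that $n$ is large, and we extend $f_0$ to a smooth function of compact support.

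\paragraph{The case $d\ge2$.}
Let $h_0=n^{-1/d}$ and $\delta_i=\min_{j\ne i}\|X_i-X_j\|$. There are constants $C_1,c_0>0$ such that, with probability $1-O(n^{-1/2})$,
\begin{equation}\label{eq:event}
\sum_i\frac{h_0}{\delta_i}\le C_1n,\qquad\sum_i\big(qY_i-f_0(X_i)\big)^2\ge2c_0n\quad\text{for all }q\in[0,1].
\end{equation}
The first bound is Lemma~\ref{lem:inv}. For the second, write the sum as
\[
nq^2+(1-q)^2\sum_if_0(X_i)^2-2q(1-q)\sum_i\xi_if_0(X_i),
\]
and apply Chebyshev's inequality to the two sums, using $\E f_0(X)^2>0$. The rest of the argument is deterministic on the event \eqref{eq:event}.

Let $M$ have condition number at most $\gamma$, and put $c=\|M\|$. The nodes $MX_i$ have $r_i\ge\min(1,c\delta_i/\gamma)$. Lemma~\ref{lem:diag} therefore gives
\[
\|\fh_M\circ M^{-1}\|_\cH^2\lesssim n\big(1+1/(ch_0)\big).
\]
By \eqref{eq:holder}, for a given sample the functions $\fh_M$ are uniformly bounded on $\Omega$. Every average is then an $L^2(\Omega)$-limit of finite averages, so we may take $\pi$ finitely supported. By \eqref{eq:scale},
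\[
\int(c^2+\|p\|^2)^s|\cF\fh_M|^2dp\lesssim n(c+1/h_0).
\]
Write $|f|_s^2=\int\|p\|^{2s}|\cF f|^2dp$. For every $A\ge1$ we obtain, with constants independent of $A$,
\begin{equation}\label{eq:two}
|\fh_M|_s^2\lesssim nA/h_0\ \ \text{ if }c\le A/h_0,\qquad\quad
\|\fh_M\|_{L^2}\le C_2A^{-d/2}\ \ \text{ if }c>A/h_0 .
\end{equation}

Let $g=\int_{\{c\le A/h_0\}}\fh_M\,d\pi-f_0$ and $q=\pi(c\le A/h_0)$. Then $g(X_i)=qY_i-f_0(X_i)$ and $|g|_s^2\lesssim nA/h_0$. For a small constant $\eta>0$, let
\[
I=\{i:\delta_i>2\eta h_0,\ \|X_i\|\le1-\eta h_0\}.
\]
By \eqref{eq:event}, at most $2\eta C_1n$ indices violate the first condition. By a packing bound, $O((\eta h_0)^{1-d})=o(n)$ of the others violate the second. The values $g(X_i)$ are bounded by $1+\|f_0\|_\infty$, so $\sum_{i\in I}g(X_i)^2\ge c_0n$ if $\eta$ is small. Lemma~\ref{lem:balls} with $a=\eta h_0/A$ now gives
\[
c_0n\lesssim n(A/\eta)^d\|g\|_{L^2(\Omega)}^2+\eta n .
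\]
Fixing $\eta$ small enough, we get $\|g\|_{L^2(\Omega)}\ge c_1A^{-d/2}$, with $c_1>0$ independent of $A$ and $\pi$.

Fix an integer $J\ge\max(2,4C_2/c_1)$. One of the $J$ disjoint sets $\{J^j<ch_0\le J^{j+1}\}$, $0\le j<J$, has $\pi$-measure at most $1/J$. Take $A=J^j$ for this $j$. The second bound in \eqref{eq:two}, used with $A$ and with $AJ$, gives
\[
\Big\|\int\fh_M\,d\pi-f_0\Big\|_{L^2(\Omega)}\ge A^{-d/2}\Big(c_1-\frac{C_2}J-\frac{C_2}{J^{d/2}}\Big)\ge\frac{c_1}2J^{-Jd/2}.
\]
Since $\rho\ge c_\rho$, this is the required bound.

\paragraph{The case $d=1$.}
Between consecutive sample points $x_-<x_+$, with labels $y_-,y_+$, the interpolant is a combination of $e^{\pm cx}$, where $c=|M|$. Hence
\[
\fh_M(x)=\frac{y_-\sinh(c(x_+-x))+y_+\sinh(c(x-x_-))}{\sinh(c(x_+-x_-))}.
\]
The two weights are nonnegative and sum to at most $1$. After a change of sign, there are $\varepsilon\in(0,1/2]$ and an interval $I_0\subset\Omega$ on which $f_0\ge\varepsilon$ and $f_0$ oscillates by at most $1/2$.

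The sample cuts $I_0$ into pieces. Call a piece bad if both of its ends are sample points with $\xi_i=-1$. On a bad piece, for every $M$,
\[
\fh_M(x)\le\max\big(0,f_0(x)-1/2\big)\le f_0(x)-\varepsilon,
\]
and this inequality passes to every average. With probability $1-O(n^{-1/2})$ all pieces have length at most $n^{-1/2}$. Given such a design, the total length of the bad pieces has mean $|I_0|/4-o(1)$. Its variance is $O(n^{-1/2})$, because nonadjacent pieces are independent. By Chebyshev's inequality it exceeds $|I_0|/8$ with probability $1-O(n^{-1/2})$.
\end{proof}

\appendix

\section{The Inverse of the Kernel Matrix}

Both lemmas in this section are deterministic. The first is a matrix form of the bump-function bound of \citet{RZ}; see also \citet{Buchholz}. We prove it in all dimensions by comparing Fourier transforms, in the manner of \citet{NW}.

\begin{lem}\label{lem:diag}
Let $R=\mathrm{diag}(r_1,\dots,r_N)$. Then $R\preceq C_dK$. Consequently $Q\preceq C_dR^{-1}$, $QRQ\preceq C_dQ$, and
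\[
\frac1{2r_i}\le Q_{ii}=\|\phi_i\|_\cH^2\le\frac{C_d}{r_i},\qquad\sum_jG_{ij}\le C_d^2 .
\]
\end{lem}

\begin{proof}
Let $\psi$ be smooth and supported in the open unit ball, with $\psi(0)=1$ and $\cF\psi\ge0$. A normalized self-convolution of an even bump has these properties. The Fourier transform of $\int_0^1\psi(z/a)\,da$ is
\[
\int_0^1a^d\cF\psi(ap)\,da\lesssim(1+\|p\|)^{-d-1}\lesssim\lambda(p).
\]
Hence $\int_0^1\Psi_a\,da\preceq C_dK$, where $\Psi_a=(\psi((z_i-z_j)/a))_{ij}\succeq0$. If $a\le r_i$, the $i$th row and column of $\Psi_a$ are those of the identity matrix. So $\Psi_a\succeq\mathrm{diag}(\ind\{a\le r_i\})$, and integration over $a$ gives $R\preceq C_dK$.

By \eqref{eq:holder}, $1=\phi_i(z_i)^2\le2r_i\|\phi_i\|_\cH^2$. Finally, $\sum_jG_{ij}=r_i(QRQ)_{ii}\le C_dr_iQ_{ii}\le C_d^2$.
\end{proof}

The second lemma is the decay estimate. Its last step combines a pointwise bound in frequency with a bound on total mass, as in the eigenvalue inequality of \citet{LY}.

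\begin{lem}\label{lem:loc}
Let $d\ge2$, $n\ge3$ and $1\le k\le n$. For any $N\le n+2$ distinct nodes in $M_u\Omega$,
\[
\sum_{i=1}^Nb_i\lesssim\Lambda_n\,nh^2 .
\]
\end{lem}

\begin{proof}
Write $g_i=v_i+\zeta_i$, where
\[
v_i(z)=\sum_jQ_{ij}(z_j-z_i)\kappa(z-z_j),\qquad\zeta_i(z)=\sum_jQ_{ij}(z-z_j)\kappa(z-z_j).
\]
Let $\mathbf e_p=(e^{-\ii p\cdot z_j})_{j\le N}$. Then $\cF\zeta_i(p)=\ii\,\nabla\lambda(p)\,(Q\mathbf e_p)_i$. Since $\|\nabla\lambda\|^2\le4s^2\lambda^2/(1+\|p\|^2)$, the coordinates of $\zeta_i$, and hence those of $g_i$, belong to $\cH$.

The function $g_i$ vanishes at \emph{every} node, while the coordinates of $v_i$ lie in the span of the $\kappa_{z_j}$. They are therefore orthogonal, and $\|\zeta_i\|_\cH^2=\|g_i\|_\cH^2+\|v_i\|_\cH^2$. By Lemma~\ref{lem:diag},
\[
\|v_i\|_\cH^2\gtrsim\sum_jr_jQ_{ij}^2\|z_j-z_i\|^2 .
\]
Thus $b_i\lesssim r_i\|\zeta_i\|_\cH^2$. Summing over $i$ and using $QRQ\preceq C_dQ$,
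\begin{equation}\label{eq:trace}
\sum_ib_i\lesssim\int\frac{\lambda(p)\,\mathbf e_p^*QRQ\,\mathbf e_p}{1+\|p\|^2}\,dp\lesssim\int\frac{\tau(p)}{1+\|p\|^2}\,dp,\qquad\tau(p)=\lambda(p)\,\mathbf e_p^*Q\,\mathbf e_p\ge0 .
\end{equation}
The total mass is $\int\tau=\mathrm{tr}(QK)=N$.

We claim that $\tau\lesssim k$ pointwise. Fix $\chi_0\in C_c^\infty(\R^d)$ equal to $1$ on $\Omega$, and let $\chi=\chi_0\circ M_u^{-1}$. The number $\mathbf e_p^*Q\mathbf e_p$ is the least squared norm of a complex-valued interpolant of $\mathbf e_p$, and $\chi(z)e^{-\ii p\cdot z}$ is one such interpolant. Since $1+\|q-p\|^2\le2(1+\|q\|^2)(1+\|p\|^2)$, \eqref{eq:scale} gives
\[
\mathbf e_p^*Q\,\mathbf e_p\le\int\frac{|\cF\chi(q)|^2}{\lambda(q-p)}\,dq\lesssim\frac{\|\chi\|_\cH^2}{\lambda(p)}\lesssim\frac k{\lambda(p)} .
\]
This proves the claim. Splitting \eqref{eq:trace} at $\|p\|=1/h$ and using $k=nh^d$,
\[
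\sum_ib_i\lesssim k\int_{\|p\|\le1/h}\frac{dp}{1+\|p\|^2}+Nh^2\lesssim\Lambda_n\,nh^2 .\qedhere
\]
\end{proof}

\section{Bounds on Separation}

The first two lemmas assume $d\ge2$, $n\ge n_0$ and $1\le k\le n^{2/3}$.

\begin{lem}\label{lem:sep}
Fix $u$.
\begin{enumerate}[(a)]
\item For $N\le n+2$ and $y\ge1$, $\Prob(h/r_i>y\,|\,Z_i)\lesssim y^{-d}$.
\item Let $x\in\Omega$, $z=M_ux$ and $h\le r\le1$. Then
\[
n\,\mu\{z':r/4\le\|z'-z\|<r/2\}\gtrsim\omega_u(x)\,r/h .
\]
Consequently, let $D$ be the minimum of $1$ and the distance from $z$ to a set of at least $n-1$ independent points with law $\mu$. Then $\Prob(D>yh)\le e^{-c_2\omega_u(x)y}$ for all $y\ge1$, where $c_2=c_2(d,c_\rho)>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is a union bound using \eqref{eq:mu}.

For (b), assume without loss of generality that $t=\langle x,u\rangle\ge0$. For $\Delta\in[r/4,r/3]$ put $t'=t-\Delta/k$. The section of $M_u\Omega$ at height $kt'$, viewed in $u^\perp$, is a centered ball of radius $a=\sqrt{1-t'^2}$. If $t'\ge0$, this ball contains $z_\perp$, and $a^2\ge1-t'\ge1-t+h/(4k)$. If $t'<0$, then $|t'|\le r/3$, so $a\ge1-r/9$ and $z_\perp$ is within $r/9$ of the ball.

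In either case the part of the section within $r/4$ of $z_\perp$ contains a ball of radius $\min(a,r/16)$. Its $(d-1)$-dimensional volume is therefore $\gtrsim h^{d-1}\omega_u(x)$. All these points are at distance between $r/4$ and $5r/12$ from $z$. Integrating over $\Delta$ and using \eqref{eq:mu} proves the first claim. The tail bound follows with $r=yh$ if $yh\le1$, and it is trivial otherwise.
\end{proof}

\begin{lem}\label{lem:caps}
Let $\alpha=\frac{2d+1}{2d-2}$. Uniformly in $x\in\Omega$ for the first two bounds, and in $u$ for the third,
\[
\Prob_u(x\in T_u)\lesssim h^{d-1},\qquad\E_u\,\omega_u(x)^{-1}\lesssim1,\qquad\E\big[\omega_u(X)^{-\alpha}\ind\{X\in T_u\}\big]\lesssim h^{d+1}.
\]
\end{lem}

\begin{proof}
For the first two bounds the worst case is $\|x\|=1$. Then $1-|\langle x,u\rangle|$ has density $\lesssim y^{(d-3)/2}$ on $[0,1]$. This gives the first bound, and also
\[
\E_u\,\omega_u(x)^{-1}\lesssim1+h^{d-1}\int_0^1\frac{y^{(d-3)/2}\,dy}{(y+h/k)^{(d-1)/2}}\lesssim1+h^{d-1}\log n\lesssim1 .
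\]
For fixed $u$, the variable $1-|\langle X,u\rangle|$ has density $\lesssim y^{(d-1)/2}$. The third quantity is thus at most a constant times
\[
\int_0^{h^2}y^{(d-1)/2}(h^2/y)^{\alpha(d-1)/2}\,dy=4h^{d+1},
\]
because $(\alpha-1)(d-1)/2=3/4$.
\end{proof}

The last lemma is the bound of \citet{RZ} on inverse separations. We include a proof that also covers $d=2$.

\begin{lem}\label{lem:inv}
Let $d\ge2$, $h_0=n^{-1/d}$ and $\delta_i=\min_{j\ne i}\|X_i-X_j\|$. Then $\sum_ih_0/\delta_i\lesssim n$ with probability $1-O(n^{-1/2})$.
\end{lem}

\begin{proof}
Let $\varphi_{ij}=(h_0/\|X_i-X_j\|)\ind\{\|X_i-X_j\|\le h_0\}$ and $\varphi'_{ij}=\min(\varphi_{ij},\sqrt n)$. Then $\sum_ih_0/\delta_i\le n+\sum_{i\ne j}\varphi_{ij}$. Since $\Prob(\varphi_{ij}>y\,|\,X_i)\lesssim n^{-1}\min(1,y^{-d})$,
\[
\E[\varphi'_{ij}|X_i]\lesssim n^{-1},\qquad\E(\varphi'_{ij})^2\lesssim n^{-1/2},\qquad\E(\varphi_{ij}-\varphi'_{ij})\lesssim n^{-3/2}.
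\]
Terms with disjoint index pairs are independent. So $\sum_{i\ne j}\varphi'_{ij}$ has mean $O(n)$ and variance $O(n^2n^{-1/2}+n^3n^{-2})=O(n^{3/2})$. The nonnegative remainder has mean $O(\sqrt n)$. Apply Chebyshev's inequality to the first sum and Markov's inequality to the remainder, both with deviation $n$.
\end{proof}

\section{Two Inequalities for Sobolev Functions}

\begin{lem}\label{lem:tube}
Let $\nu$ be a measure carried by a set $S$ of diameter at most $\Delta$, with $\nu(B(y,r))\le Ar$ for all balls. Let $g\in\cH$ vanish on a finite set that comes within $\delta$ of every point of $S$. Then
\[
\int g^2\,d\nu\lesssim A\delta^2\log(2+\Delta/\delta)\,\|g\|_\cH^2 .
\]
\end{lem}

\begin{proof}
For $z\in S$ let $y(z)$ be a nearest point of the finite set, and put $v_z=\kappa_z-\kappa_{y(z)}$. Then $g(z)=\langle g,v_z\rangle_\cH$, and $|\langle v_z,v_{z'}\rangle_\cH|\le2\delta$ by \eqref{eq:holder}.

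If $\|z-z'\|\ge4\delta$, this inner product is a mixed second difference of $\kappa$, with steps at most $\delta$, taken at distance at least $\|z-z'\|/2$ from the origin. At radius $r$ the Hessian of $\kappa$ has norm at most $e^{-r}\max(1,1/r)\le1/r$. Hence, for all $z,z'\in S$,
\[
|\langle v_z,v_{z'}\rangle_\cH|\lesssim\frac{\delta^2}{\delta+\|z-z'\|}.
\]
Summing over dyadic annuli gives $\sup_{z\in S}\int|\langle v_z,v_{z'}\rangle_\cH|\,\nu(dz')\lesssim A\delta^2\log(2+\Delta/\delta)$. Define $T:\cH\to L^2(\nu)$ by $Tf(z)=\langle f,v_z\rangle_\cH$. Then $TT^*$ has kernel $\langle v_z,v_{z'}\rangle_\cH$, and Schur's test bounds $\|T\|^2=\|TT^*\|$ by this supremum.
\end{proof}

\begin{lem}\label{lem:balls}
Let $g\in\cH$, and let $B(x_i,a)$, $i\in I$, be disjoint balls contained in $\Omega$. Then
\[
\sum_{i\in I}g(x_i)^2\lesssim a^{-d}\|g\|_{L^2(\Omega)}^2+a\int\|p\|^{2s}|\cF g|^2dp .
\]
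\end{lem}

\begin{proof}
Let $|g|_{H^s(B)}$ be the top-order Sobolev seminorm on $B$, in the sense of Slobodeckij if $d$ is even. Since $s>d/2$, the Sobolev embedding on the unit ball $B$ gives $g(0)^2\lesssim\|g\|_{L^2(B)}^2+|g|_{H^s(B)}^2$. Rescale this to each ball, using $2s-d=1$, and sum. The squared seminorms on disjoint balls add up to at most $|g|_{H^s(\R^d)}^2\asymp\int\|p\|^{2s}|\cF g|^2dp$.
\end{proof}

\end{document}
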